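# Functional Neurons Versus Data Driven Averaging: the Cost in Measurement Points

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A function known at $m$ random points can enter a neural network through $k$ functional neurons, or through its averages on $R$ cells adapted to the task. We compare the two methods, a problem left open by Rossi, Conan-Guez and Fleuret. The criterion is the mean square error as $m\to\infty$, in the worst case over the noise and over a compact, convex, symmetric set of bounded inputs with dense span. The observation measure has no atom. For every smooth functional, we find the exact asymptotic error of the best $R$ measurable cells. With $k+1$ cells, averaging reaches the convergence rate of the network, but it may need many more points. For networks of bounded leverage, the worst factor is $1/(1-(k/R)^{2/k})$, up to corrections that vanish when $R/k\to\infty$ and the inputs become small compared with the noise. For every network with sub-Gaussian weight functions, the factor is of order $1+k_{\rm eff}/\ln R$ once $R$ is polynomially large, where $k_{\rm eff}$ is an explicit effective width. The dimension of the domain enters none of these formulas. It reappears for boxes and for convex cells, where we give exponential lower bounds.**

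## I. Introduction

In Functional Data Analysis [1], an observation is a function, known in practice through noisy values at finitely many points. When these points change from one function to the next, they must be summarized before a Multi Layer Perceptron (MLP) can use them.

One summary is obtained by cutting the domain into cells and averaging the values in each cell. The cells can be optimized on the data, as in [2]. Another is the functional MLP of Rossi, Conan-Guez and Fleuret [3], whose first layer integrates the input against learned weight functions.

The experiments of [3] compare functional MLP with averaging on a regular grid. They show no clear winner on an interval, and a saving of parameters on a square. The authors note that better cells would change the outcome. They name as their main question the comparison with *data driven* averaging, especially on high dimensional domains. Later work has developed the approximation and estimation theory of functional networks [4], [5], [6], but to our knowledge has not answered this question. Its difficulty is that the competitor may use any partition, followed by any nonlinear map.

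In this paper, we answer it for the asymptotic worst case error, under the hypotheses of section II. When the cells are unrestricted, $k+1$ of them reach the convergence rate of $k$ functional neurons, in any dimension. What functional neurons save is measurement points, and we compute how many. For sub-Gaussian weight functions, averaging can recover this saving only with a number of cells exponential in the effective width of the network.

The closest results come from other fields. In property testing, every $m$-sample test of a Boolean function is essentially determined by exact averages on $2^{2^{O(m)}}$ cells [7], [8]. The information lost by grouping data has been studied at least since [9]. For a model with $k$ parameters and sub-Gaussian scores, it is shown in [10] that $R$ groups cost a factor of order at least $k/\ln R$. The lower bound of our theorem 3 uses that argument.

Our inputs are nonparametric, and this leads to unbiased, or dual, quantization, introduced in [11]. For the second moment of an unbiased quantizer, [12] gives the order $k/\ln R$ when $R$ is at least a power of $k$, and [13] gives the lower bound $1/(1-R^{-2/k})$. We show that the right formula has $k/R$ in place of $1/R$. The two differ by an unbounded factor when $R=k^{1+o(1)}$. The quantity $\ln(R/k)$ is familiar from polytopes with few vertices and from sphere coverings [14], [15], which concern the largest norm of a quantizer. Here we need a sharp lower bound on the mean square norm, and a matching upper bound in every direction.

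Section II defines the two methods, and section III states the main results. Section IV deals with cells of prescribed shape. Proofs follow the conclusion.

## II. Two ways to process a sampled function

### A. Inputs and measurements

Let $\mu$ be a Borel probability measure on $\mathbb R^d$, the observation measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $|\cdot|$ for Euclidean norms. The letter $C$ denotes absolute constants that may change from line to line. In sections II and III, we assume the following.

**(H)** *The measure $\mu$ has no atom. The input set $K\subset L^2(\mu)$ is compact, convex and symmetric, and its linear span is dense. There is $\kappa<1$ such that $|g|\le\kappa$ for all $g\in K$.*

An example is the set of 1-Lipschitz functions bounded by $\kappa$ on $[0,1]^d$, with the uniform measure.

An input $g$ is known through $m$ independent copies $(X_l,Z_l)$ of a pair $(X,Z)$ such that

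$$X\sim\mu,\qquad E(Z\mid X)=g(X),\qquad E(Z^2\mid X)\le1,\qquad E(Z^4\mid X)\le3. \tag{1}$$

This covers exact values and additive Gaussian noise of variance at most $1-\kappa^2$. It also covers *sign noise*, for which $Z=\pm1$. The *risk* of an estimate of $F(g)$ is the supremum of its mean square error over $g\in K$ and over all laws satisfying (1).

We call $F:K\to\mathbb R$ *smooth* if there is a continuous map $g\mapsto\dot F_g$ from $K$ to $L^2(\mu)$ such that

$$F(h)-F(g)=\int_0^1\langle \dot F_{g+t(h-g)},h-g\rangle\,dt\qquad(g,h\in K). \tag{2}$$

### B. Functional MLP

A functional MLP with $k$ neurons, and its evaluation on the measurements, are

$$F(g)=\Psi\left(\int Wg\,d\mu\right),\qquad \widehat F_m=\Psi\left(\frac1m\sum_{l=1}^mW(X_l)Z_l\right). \tag{3}$$

Here $W=(w_1,\dots,w_k)$ consists of bounded, linearly independent weight functions, and $\Psi$ is continuously differentiable with bounded gradient. The one hidden layer model of [3] has $\Psi(\theta)=\sum_i\alpha_iT(b_i+\theta_i)$. We exclude constant $F$.

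A linear change of $W$ can be absorbed in $\Psi$, so we take the $w_i$ orthonormal. The network has *leverage at most $L$* if $|W(x)|^2\le Lk$ for all $x$. Necessarily $L\ge1$.

Put $a_g=\nabla\Psi(\int Wg\,d\mu)$ and $S=\sup_{g\in K}|a_g|^2$. Then $F$ is smooth, with $\dot F_g=a_g\cdot W$. As checked in section VI-A, $m$ times the risk of $\widehat F_m$ converges to

$$V_{\rm net}=\sup_{g\in K}\left(\|\dot F_g\|^2-\langle\dot F_g,g\rangle^2\right),\qquad\text{and}\qquad(1-\kappa^2)S\le V_{\rm net}\le S. \tag{4}$$

### C. Averaging strategies

An *averaging strategy* with $R$ cells consists of a Borel partition $A_1,\dots,A_R$ and an arbitrary measurable function of the counts $N_r$ and the means $\bar Z_r$ of the measurements in each cell. We set $\bar Z_r=0$ when $N_r=0$.

Let $\mathcal E_m(R)$ be the infimum of the risk over all these strategies. The partition and the final function may depend on $F$, $K$, $\mu$ and $m$. A lower bound on $\mathcal E_m(R)$ therefore applies to whatever strategy a training method produces.

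## III. Theoretical results

### A. The exact risk of averaging

A *soft partition* $p$ consists of $R$ measurable functions $p_r\ge0$ with sum 1. We write $\mu_r=\int p_r\,d\mu$ and $\bar g_r=\langle p_r,g\rangle/\mu_r$, and omit the indices with $\mu_r=0$. Define

$$v(p,g)=\min\left\{\sum_r\mu_r(1-\bar g_r^2)\gamma_r^2\ :\ \sum_r\gamma_rp_r=\dot F_g\right\},\qquad V_R=\inf_p\ \sup_{g\in K}v(p,g), \tag{5}$$

where $\min\emptyset=\infty$.

**Theorem 1.** *Under (H), for every smooth $F$ and every $R\ge1$,*

$$\lim_{m\to\infty}m\,\mathcal E_m(R)=V_R.$$

**Corollary 1.** *Under the same hypotheses, $V_R$ is finite if and only if the functions $\dot F_g$ are essentially bounded and span, together with the constants, a space of dimension at most $R$. In particular, $V_{k+1}<\infty$ for every functional MLP with $k$ neurons.*

*Proof:* See section VI-A. ■

The ratio $V_R/V_{\rm net}$ is thus the factor by which averaging must multiply the number of points to match the network at high accuracy. The cells that attain $V_R$ are finely interlaced, like the dots of a halftone picture. They become finer as $m$ grows, but their number stays fixed.

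Averaging sometimes does as well as the network. If the weight functions are constant on $R$ cells, Jensen's inequality in (5) gives $V_R\le V_{\rm net}$. Its gain is limited, however: lemma 2 below shows that $V_R\ge(1-\kappa^2)V_{\rm net}$ in all cases.

### B. The exchange rate between cells and neurons

For $R>k$, put

$$D(k,R)=\frac1{1-(k/R)^{2/k}}.$$

**Theorem 2.** *Assume (H). Let $k\ge2$, $R\ge2k+1$, $\ell=\ln(R/k)$ and $\epsilon=\ln(2+\ell)/\ell$.*

*(a) Every functional MLP with $k$ neurons and leverage at most $L$ satisfies*

$$V_R\le(1+C_L\epsilon)\,D(k,R)\,S,$$

*where $C_L$ depends only on $L$.*

*(b) There is a one hidden layer functional MLP with $k$ neurons, activation $\ln\cosh$ and leverage at most 2, for which $V_k=\infty$ and*

$$V_R\ge(1+C\epsilon)^{-1}D(k,R)\,S.$$

*Proof:* See sections VI-B and VI-C. ■

For fixed $L\ge2$, the largest value of $V_R/S$ is therefore of order $D(k,R)$ for all $R\ge2k+1$. It is equivalent to $D(k,R)$ when $R/k\to\infty$, uniformly in $k$, $d$, $\mu$ and $K$. By (4), the same holds for $V_R/V_{\rm net}$, within a factor $1-\kappa^2$.

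For large $k$ and small $\kappa$, this means that $k^2$ cells may need about $k/(2\ln k)$ times as many points as the network. Bringing the factor down to 2 takes $2^{(1+o(1))k/2}$ cells.

### C. The cost for a given network

Theorem 2 describes the worst network. For a given one, we define the *effective width*

$$k_{\rm eff}=\inf\left\{\operatorname{tr}A\ :\ A\text{ positive definite},\ \ a_g^TA^{-1}a_g\le S\text{ for all }g\in K\right\}.$$

It lies between 1 and $k$. It equals 1 when the gradients $a_g$ are parallel, and $k$ when they fill a centered ball. We say that $W$ is *$\sigma$-sub-Gaussian* if $\int e^{y\cdot W}d\mu\le e^{\sigma^2|y|^2/2}$ for all $y\in\mathbb R^k$. Centered linear weight functions on a cube satisfy this with $\sigma=1$.

**Theorem 3.** *Assume (H), and consider any functional MLP with $k\ge2$ neurons and leverage at most $L$.*

*(a) If $R\ge(Lk)^4$, then*

$$V_R\le C\left(1+\frac{k_{\rm eff}}{\ln R}\right)S.$$

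*(b) If $W$ is $\sigma$-sub-Gaussian and $R\ge2$, then*

$$V_R\ge(1-\kappa^2)\max\left(1,\frac{k_{\rm eff}}{2\sigma^2\ln R}\right)S.$$

*Proof:* See sections VI-B and VI-C. ■

For fixed $\sigma$ and $\kappa$, and in the range of (a), the two bounds have the same order whatever the outer map $\Psi$. Averaging then competes with the network exactly when $\ln R$ is at least of order $k_{\rm eff}$.

## IV. Cells of prescribed shape

Practical methods use simple cells. Grids and axis parallel trees give boxes, while oblique trees and Voronoi diagrams give convex sets. In this section, $\mu$ is uniform on $[0,1]^d$ with $d\ge2$, and the results hold for every finite $m$.

### A. Two discrimination problems

Given $w$ with $|w|\le1$ and $\|w\|^2\ge1/4$, the task is to decide between the inputs $w/2$ and $-w/2$. The error probability must be at most $1/4$ for every law satisfying (1). One functional neuron does this with 64 points: by Chebyshev's inequality, the sign of $\sum_lw(X_l)Z_l$ is wrong with probability at most $16/m$.

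Let $\operatorname{tri}$ be the even triangle wave of period 1, with $\operatorname{tri}(0)=1$ and $\operatorname{tri}(1/2)=-1$.

**Theorem 4.** *Both functions $w$ below satisfy $\|w\|^2\ge1/4$. Suppose that an averaging strategy with $R$ cells solves the task with $m$ points.*

*(a) If $w(x)=\operatorname{tri}(x_1+\dots+x_d)$ and the cells are axis parallel boxes, then $mR\ge\pi^d/2$.*

*(b) If $w(x)=\cos(\lambda|x|^2)$ with $\lambda\ge32$ and the cells are convex, then $R\ge\left(\lambda/(32d^2m)\right)^{d/2}$.*

*Proof:* See section VI-D. ■

The weight function in (a) is an MLP with $2d$ ReLU units. In (b), with $\lambda=128d^3$, a convex strategy that uses at most $d$ points needs $2^d$ cells.

### B. Weight functions with one hidden layer

Convex cells escape this difficulty when the weight functions are MLP with one hidden layer.

**Proposition 1.** *Let $s_j(x)=T(y_j\cdot x+b_j)$ for $1\le j\le J$, with $T$ monotone and $|s_j|\le1$ on the cube. Assume that the inputs are bounded by 1, and that the inputs and the $s_j$ are $\Lambda$-Lipschitz in $x_1$, where $\Lambda>0$. For each $\eta>0$, there is a partition into at most $J\lceil2\Lambda/\eta\rceil\lceil1/\eta\rceil$ convex cells from which every $\langle\sum_j\alpha_js_j,g\rangle$ is estimated with root mean square error at most*

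$$\left(2\eta+\sqrt{J/m}\right)\sum_j|\alpha_j|.$$

*Proof:* See section VI-D. ■

## V. Conclusion

We have determined the asymptotic worst case risk of the best averaging strategy, for every smooth functional under (H). With unrestricted cells, the loss against a functional MLP is controlled by the number of directions that the network uses, and the dimension of the domain does not enter. The advantage in high dimension expected in [3] does hold against boxes, and against convex cells for suitable weight functions.

Theorems 1 to 3 concern the limit $m\to\infty$ and the least favorable noise. They compare trained systems, and say nothing about the number of training functions. For $k<R\le2k$, formula (5) is exact and finite, but we have not evaluated its worst case.

## VI. Proofs

### A. Proof of theorem 1 and corollary 1

The first lemma is a form of the purification theorem of [16].

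**Lemma 1.** *For every soft partition $p$ and $\eta>0$, there is a Borel partition with $\mu(A_r)=\mu_r$ and $|\langle1_{A_r}-p_r,g\rangle|\le\eta$ for all $r$ and all $g\in K$.*

*Proof:* By compactness, there is a finite partition $(B_j)$ such that each $g\in K$ is within $\eta$ in $L^2(\mu)$ of a function constant on every $B_j$. As $\mu$ has no atom, we can split $B_j$ into pieces of measures $\int_{B_j}p_r\,d\mu$. Let $A_r$ be the union of the pieces of index $r$. Then $1_{A_r}-p_r$ has norm at most 1 and is orthogonal to every $1_{B_j}$. ■

*Upper bound.* Fix $p$ with $\sup_gv(p,g)<\infty$. The minimizer $\gamma(g)$ in (5) is the weighted least norm solution of a fixed linear system. Its positive weights and right hand side are continuous in $g$, so $\gamma$ is continuous.

Let $u(g)=(\bar g_r)_r$. By (2),

$$F(h)-F(g)=\int_0^1\sum_r\mu_r\gamma_r(g+t(h-g))\,(\bar h_r-\bar g_r)\,dt. \tag{6}$$

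Hence $F(g)$ depends only on $u(g)$. The same is true of $\dot F_g$. Indeed, if $u(g)=u(g')$, then $F((1-t)g+th)=F((1-t)g'+th)$ for $h\in K$. Differentiation at $t=0$ gives $\langle\dot F_g,h-g\rangle=\langle\dot F_{g'},h-g'\rangle$. Subtracting the case $h=0$ and using the density of the span, we obtain $\dot F_g=\dot F_{g'}$.

Thus $F$ and $\gamma$ are functions on the compact convex set $U=u(K)$, and they are continuous there because $K$ is compact. For a vector $y$ with Euclidean projection $\tilde y$ on $U$, define

$$\Phi(y)=F(\tilde y)+\sum_r\mu_r\gamma_r(\tilde y)(y_r-\tilde y_r).$$

For $u\in U$, both $|\tilde y-u|$ and $|y-\tilde y|$ are at most $|y-u|$. So (6) gives

$$\Big|\Phi(y)-F(u)-\sum_r\mu_r\gamma_r(u)(y_r-u_r)\Big|\le2|y-u|\,\omega(|y-u|), \tag{7}$$

where $\omega$ is the modulus of continuity of $(\mu_r\gamma_r)_r$ on $U$. It is bounded and tends to 0 at 0.

Take the cells of lemma 1 with $\eta=1/m$, and use the estimate $\Phi(\bar Z)$. All bounds that follow are uniform in $g$ and in the noise. Given the cell of each point, the means of the nonempty cells are independent. They have expectations $\bar g_r+O(1/m)$, variances at most $(1-\bar g_r^2+O(1/m))/N_r$, and fourth central moments $O(N_r^{-2})$.

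The event $N_r\le m\mu_r/2$ has exponentially small probability, and $mE(1_{N_r>0}/N_r)\to1/\mu_r$. Therefore $E|\bar Z-u(g)|^4=O(m^{-2})$, and the right hand side of (7) has mean square $o(1/m)$. The linear term has mean square at most $(v(p,g)+o(1))/m$. This proves $\limsup m\,\mathcal E_m(R)\le V_R$.

The same expansion applies to $\Psi$ in (3). There the linear term has mean square $\operatorname{Var}(\dot F_g(X)Z)/m$, which is largest for sign noise. This proves (4).

*Lower bound.* We follow the method of semiparametric information bounds [17], with a partition that varies with $m$. Suppose that, along a subsequence, $m$ times the risk of some strategies converges to $V<\infty$. Along a further subsequence, the indicators of their cells $A_r^m$ converge weakly in $L^2(\mu)$. The limits form a soft partition $p$.

Fix $g\in(1-\eta)K$ with $0<\eta<1$, and $h$ in the span of $K$. Then $g+th\in K$ for small $|t|$. Under sign noise, the strategy is a function of $m$ independent pairs (cell, sign). One pair has Fisher information

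$$I_m(t)=\sum_r\frac{\left(\int_{A_r^m}h\,d\mu\right)^2}{\mu(A_r^m)\,(1-z_r(t)^2)},$$

where $z_r(t)$ is the mean of $g+th$ on $A_r^m$. A cell contributes at most $\|h\|_\infty^2\mu(A_r^m)/(1-\kappa^2)$, so cells of vanishing measure are negligible. Uniformly for $|t|\le m^{-1/4}$, we get

$$I_m(t)\longrightarrow I=\sum_r\frac{\langle p_r,h\rangle^2}{\mu_r(1-\bar g_r^2)}.$$

Give $t$ the prior density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$, with $\delta=m^{-1/4}$. The van Trees inequality [18] states that every estimate of $\psi(t)=F(g+th)$ has average square error at least

$$\frac{(E\psi'(t))^2}{m\,EI_m(t)+\pi^2/\delta^2}.$$

Passing to the limit, we find

$$\langle\dot F_g,h\rangle^2\le V\sum_r\frac{\langle p_r,h\rangle^2}{\mu_r(1-\bar g_r^2)}. \tag{8}$$

By continuity, (8) holds for all $g\in K$ and all $h\in L^2(\mu)$. It says that $\langle\dot F_g,h\rangle$ is a linear function of $(\langle p_r,h\rangle)_r$, of norm at most $\sqrt V$ for the weighted norm on the right. By the Riesz theorem, $\dot F_g=\sum_r\gamma_rp_r$ with $\sum_r\mu_r(1-\bar g_r^2)\gamma_r^2\le V$. Thus $V_R\le V$, and theorem 1 follows.

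*Corollary 1.* If $V_R<\infty$, the gradients and the constants lie in the span of a soft partition, which gives the stated condition. Conversely, let $1,f_1,\dots,f_{j-1}$ be a bounded basis of the space in question, with $j\le R$. Enclose the range of $(f_1,\dots,f_{j-1})$ in a simplex. The barycentric coordinates form a soft partition with the same span. The coefficients of $\dot F_g$ in this basis are bounded, since $K$ is compact. ■

### B. Unbiased codes

A *code* of size $R$ for a vector function $W$ is a soft partition $p$ together with vectors $c_r$ such that $\sum_rp_rc_r=W$ almost everywhere. This is a dual quantizer in the sense of [11]. Its *matrix* is $\Gamma=\sum_r\mu_rc_rc_r^T$. We write $\preceq$ for the semidefinite order.

We shall use the elementary inequalities

$$\frac1s\le\frac1{1-e^{-s}}\le1+\frac1s,\qquad\frac{1-e^{-s}}{1-e^{-s'}}\le\frac s{s'}\qquad(0<s'\le s). \tag{9}$$

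**Lemma 2.** *Consider a functional MLP, and let $P$ be the orthogonal projection on the span of the $a_g$.*

*(i) Every code of size $R$ for $W$ gives $V_R\le\sup_ga_g^T\Gamma a_g$.*

*(ii) If $\sup_gv(p,g)<\infty$, then $p$ is part of a code for $PW$, with vectors in the range of $P$, such that $\Gamma\succeq P$ and $v(p,g)\ge(1-\|g\|_\infty^2)\,a_g^T\Gamma a_g$.*

*Proof:* For (i), take $\gamma_r=a_g\cdot c_r$ in (5).

For (ii), the equation $\sum_r\gamma_rp_r=a\cdot W$ is solvable for each $a=a_g$, hence on their span. The solution that minimizes $\sum_r\mu_r\gamma_r^2$ is linear in $a$, so it has the form $\gamma_r=a\cdot c_r$. These $c_r$ form the code, and the minimum is $a^T\Gamma a$. Jensen's inequality gives $a^T\Gamma a\ge\|a\cdot W\|^2=|a|^2$ on the span. ■

The next lemma uses the cross-polytope, as in [12].

**Lemma 3.** *Let $b:\mathbb R^d\to\mathbb R^k$ be measurable with $|b|\le B$, and let $0<\eta\le1$. There are $2k$ vectors $c_j$ and functions $q_j\ge0$ such that*

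$$\sum_jq_j\le\eta,\qquad\sum_jq_jc_j=b,\qquad\sum_j\Big(\int q_j\,d\mu\Big)c_jc_j^T\preceq\frac B\eta\Big(\int|b|^2d\mu\Big)^{1/2}I.$$

*Proof:* Every symmetric matrix has a constant diagonal in some orthonormal basis. Choose such a basis $(e_i)$ for $\int bb^Td\mu$. Put $\rho=B\sqrt k/\eta$, and give the vector $\pm\rho e_i$ the weight $\max(\pm b\cdot e_i,0)/\rho$. The weights have sum at most $\eta$. The matrix is diagonal, with entries $\rho\int|b\cdot e_i|\,d\mu\le\rho\,(k^{-1}\int|b|^2d\mu)^{1/2}$. ■

The main construction selects a random direction in a spherical cap. This idea is used for privacy in [19], and with a finite random list of directions in [20]. Here one list must serve every $x$, the code must be exactly unbiased, and the whole matrix must be controlled.

**Lemma 4.** *There is an absolute constant $\ell_0$ with the following property. Let $k\ge2$ and $\ell\ge\ell_0$. Let $W$ satisfy $\int|W|^2d\mu=k$ and $|W|^2\le Lk$, and put $\Sigma=\int WW^Td\mu$. Then $W$ has a code of size at most $kL^2e^\ell$ such that*

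$$\Gamma\preceq C\left(\Sigma+\frac k\ell I\right). \tag{10}$$

*If $\Sigma=I$, this code also satisfies*

$$\Gamma\preceq\frac{1+C\ln\ell/\ell}{1-e^{-2\ell/k}}\,I. \tag{11}$$

*Proof:* We take $\ell_0$ large enough for all the estimates below.

1. *Caps.* Let $\xi$ be uniform on the unit sphere. Put $\ell'=\ell-12\ln\ell$, and define $t\in(0,1)$ by $(1-t^2)^{k/2}=e^{-\ell'}$. Then $kt^2\le2\ell$. For a unit vector $u$, let $\beta$ be the probability of the cap $\{\xi\cdot u\ge t\}$.

   The projection of $\xi$ on a plane containing $u$ has a uniform angle, independent of its length. The length is at least $t_1$ with probability $(1-t_1^2)^{(k-2)/2}$. Take $t_1^2=t^2+(1-t^2)/k$. Since $\arccos x\ge\sqrt{1-x^2}$,

   $$\beta\ge(1-t_1^2)^{(k-2)/2}\,\frac{\arccos(t/t_1)}\pi\ge\frac{(1-t^2)^{(k-1)/2}}{\pi\sqrt{e(1+kt^2)}}\ge\frac{\ell^{12}e^{-\ell}}{C\sqrt\ell}.$$

   With $N=\lfloor kLe^\ell/\ell^3\rfloor$, we therefore have $\beta\ge e^{-\ell}$ and $N\beta\ge kL\ell^8$.

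2. *Moments in a cap.* Write $E_u$ for expectation conditional on the cap of center $u$. For a unit vector $y$, the event $k(\xi\cdot y)^2\ge s$ has probability at most $2e^{-s/2}$, by concentration on the sphere. Its conditional probability is at most $\min(1,2e^{\ell-s/2})\le2e^{1-s/(2\ell)}$. Integration gives

   $$E_u(\xi\cdot y)^{2j}\le j!\,(C\ell/k)^j\qquad(j\ge1). \tag{12}$$

   By symmetry, there are numbers $\tau$ and $\alpha$ such that

   $$E_u\xi=\tau u,\qquad G(u):=E_u\xi\xi^T=\alpha uu^T+\frac{1-\alpha}{k-1}(I-uu^T).$$

   They satisfy $t^2\le\tau^2\le\alpha\le\min(1,C\ell/k)$. Moreover $G(u)\preceq(C\ell/k)I$.

3. *An almost unbiased code.* Draw independent copies $\xi_1,\dots,\xi_N$ of $\xi$. Points with $W(x)=0$ will be coded by the zero vector, and we ignore them. Let $u(x)=W(x)/|W(x)|$, and let $\rho(x)$ be $|W(x)|$ rounded up to a multiple of $\delta=\sqrt k/\ell^2$. Set

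   $$q_i(x)=\frac{1\{\xi_i\cdot u(x)\ge t\}}{N\beta},\qquad s(x)=\sum_iq_i(x),\qquad\zeta(x)=u(x)-\frac1\tau\sum_iq_i(x)\xi_i.$$

   For fixed $x$, we have $Es=1$, $\operatorname{Var}s\le1/(N\beta)$ and $E|\zeta|^2\le1/(N\beta\tau^2)$.

   Call $x$ good if $s(x)\le1+1/\ell$ and $|\zeta(x)|\le1$. At a good point, give the vector

   $$\frac{\rho(x)\,\xi_i}{(1-2/\ell)\,\tau}\qquad\text{the weight}\qquad(1-2/\ell)\,q_i(x)\,\frac{|W(x)|}{\rho(x)}.$$

   At other points, give no weight. The weights have sum at most $1-1/\ell$. The part of $W$ left to represent is $b=|W|\zeta$ at good points and $b=W$ elsewhere. Thus $|b|\le\sqrt{Lk}$ and $|b|^2\le|W|^2(|\zeta|^2+1\{s>1+1/\ell\})$. By Chebyshev's inequality,

   $$E\int|b|^2d\mu\le k\left(\frac1{N\beta\tau^2}+\frac{\ell^2}{N\beta}\right)\le\frac2{L\ell^6\tau^2}.$$

   With probability at least $3/4$, we therefore have $\int|b|^2d\mu\le8/(L\ell^6\tau^2)$.

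4. *Its matrix.* The vectors of step 3 contribute at most $(1-2/\ell)^{-1}\tau^{-2}M$ to $\Gamma$, where

   $$M=\frac1N\sum_i\varphi(\xi_i)\xi_i\xi_i^T,\qquad\varphi(\xi)=\frac1\beta\int\rho|W|\,1\{\xi\cdot u\ge t\}\,d\mu.$$

   Put

   $$\bar G=\int|W|^2G(u)\,d\mu=\alpha\Sigma+\frac{1-\alpha}{k-1}(kI-\Sigma).$$

   Since $\rho|W|\le(1+1/\ell)|W|^2+\ell\delta^2$, we get

   $$EM=\int\rho|W|\,G(u)\,d\mu\preceq(1+1/\ell)\bar G+C\ell^{-2}I.$$

   Also $\int\rho|W|\,d\mu\le2k$, so $\varphi\le2k/\beta$. For a unit vector $y$, (12) shows that $Y=\varphi(\xi)(\xi\cdot y)^2$ satisfies $EY^j\le j!\,(C\ell)^j\beta^{1-j}$. Bernstein's inequality in its moment form [21, Theorem 2.10] gives

   $$\Pr\left(|y^T(M-EM)y|>1/\ell\right)\le2e^{-N\beta/(C\ell^4)}\le2e^{-k\ell^4/C}.$$

   The sphere has a $1/4$-net of at most $9^k$ points, and the norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on this net. So $M\preceq EM+(2/\ell)I$ with probability at least $3/4$. Fix a list $(\xi_i)$ for which this event and that of step 3 both occur.

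5. *Exact correction.* Apply lemma 3 to $b$, with $B=\sqrt{Lk}$ and $\eta=1/\ell$, and give all remaining weight to the zero vector. This completes a code for $W$. As $\rho$ takes at most $2\sqrt L\,\ell^2$ nonzero values, its size is at most $2\sqrt L\,\ell^2N+2k+1\le kL^2e^\ell$.

   The correction adds at most $\sqrt{8k}\,\ell^{-2}\tau^{-1}I\preceq C\ell^{-3/2}\tau^{-2}I$ to the matrix. Altogether,

   $$\Gamma\preceq t^{-2}\left((1+C/\ell)\bar G+(C/\ell)I\right).$$

If $\Sigma=I$, then $\bar G=I$, and (11) follows from $t^2=1-e^{-2\ell'/k}$ and (9). In general, $\bar G\preceq\alpha\Sigma+2(1-\alpha)I$ and $t^{-2}\le1+k/\ell$. Hence $\alpha t^{-2}\le C$ and $(1-\alpha)t^{-2}\le t^{-2}-1\le k/\ell$, which gives (10). ■

The converse combines Maurey's sampling argument [22] with Shannon's lower bound [23]. Shannon's bound applied directly to the code would only give $\ln R$. Applied to the mean of several draws, it gives $\ln(R/k)$.

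**Lemma 5.** *Let $W(X)$ be uniform on the ball of radius $\sqrt{k+2}$ in $\mathbb R^k$. With the notation and range of theorem 2, every code of size $R$ for $W$ satisfies*

$$Q:=\frac{\operatorname{tr}\Gamma}k\ge\frac{D(k,R)}{1+C\epsilon}.$$

*Proof:* The second moment matrix of $W$ is $I$, and $Q>1$ because $W$ is not finitely valued. Given $X$, draw $n$ independent vectors, each equal to $c_r$ with probability $p_r(X)$. Their mean $Y$ takes at most $\binom{R+n-1}n\le(e(1+R/n))^n$ values. It satisfies $E(Y\mid X)=W$ and $E|Y-W|^2=k\nu$, where $\nu=(Q-1)/n$. Consequently,

$$E\left|W-\frac Y{1+\nu}\right|^2=\frac{k\nu}{1+\nu}.$$

The Gaussian law maximizes differential entropy for a given second moment. So the entropy of $W$ given $Y$ is at most $\frac k2\ln(2\pi e\nu/(1+\nu))$. By Stirling's formula for the volume of the ball, the entropy of $W$ is at least $\frac k2\ln(2\pi e)-\frac12\ln k$. The difference of these entropies is the mutual information, which is at most the logarithm of the number of values of $Y$. Hence

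$$\frac k2\ln\left(1+\frac n{Q-1}\right)\le n\ln\left(e(1+R/n)\right)+\frac12\ln k. \tag{13}$$

Suppose first that $\ell$ exceeds a large absolute constant $\ell_1$, and take $n=\lceil k/\ell^2\rceil$. Then $R/n\le\ell^2e^\ell$ and $(\ln k)/(2n)\le\ln\ell$. So the right hand side of (13) is at most $n(\ell+4\ln\ell)$.

Put $s=2(\ell+4\ln\ell)/k$. We have $(n-1)s\le4/\ell$ and $e^{ns}-1\le ne^{(n-1)s}(e^s-1)$. With (9), this gives

$$Q\ge1+\frac n{e^{ns}-1}\ge\frac{e^{-4/\ell}}{1-e^{-s}}\ge e^{-4/\ell}\,\frac\ell{\ell+4\ln\ell}\,D(k,R).$$

If $\ln2\le\ell\le\ell_1$, regard the code as one of size $\lceil ke^{\ell_1+1}\rceil$. The case just proved gives $Q\ge k/C$, while $D(k,R)\le Ck$ and $\epsilon\ge1/C$. ■

### C. Proof of theorems 2 and 3

*Theorem 2(a).* Put $\ell^*=\ell-2\ln L$. If $\ell^*\ge\max(\ell_0,\ell/2)$, apply lemma 4 with $\ell^*$. The code has size at most $R$, and the result follows from (11), (9) and lemma 2(i).

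Otherwise $\ell$ is bounded in terms of $L$. Lemma 3 with $b=W$ and $\eta=1$, completed by the zero vector, gives a code of size $2k+1$ with $\Gamma\preceq\sqrt L\,kI$. This suffices, since $D(k,R)\ge k/(2\ell)$.

*Theorem 2(b).* As $\mu$ has no atom, there is a measurable $W$ with the law of lemma 5. Its components are orthonormal and centered, and its leverage is at most 2. The image of $K$ by $g\mapsto\int Wg\,d\mu$ is convex and symmetric, and it spans $\mathbb R^k$. It therefore contains a cube $[-\rho,\rho]^k$ with $\rho>0$.

Let $\eta=\min(1/4,1/\ell)$. Choose $\delta>0$ such that $\chi=\tanh(\eta\rho/\delta)$ satisfies $\chi^2\ge1-\eta$, and put

$$\Psi(\theta)=\frac\delta{\sqrt k}\sum_i\ln\cosh(\theta_i/\delta).$$

Then $S\le1$. For each $z\in\{-1,1\}^k$, there is $g\in\eta K$ with $\int Wg\,d\mu=\eta\rho z$, and its gradient is $a_g=\chi z/\sqrt k$. These gradients span $\mathbb R^k$, so $V_k=\infty$ by corollary 1.

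For any soft partition with $\sup_gv(p,g)<\infty$, apply lemma 2(ii) and average over $z$. This gives

$$\sup_gv(p,g)\ge(1-\eta^2)\,\chi^2\,\frac{\operatorname{tr}\Gamma}k.$$

Lemma 5 concludes the proof.

*Theorem 3(a).* Let $A$ be admissible in the definition of $k_{\rm eff}$, and put $W'=(k/\operatorname{tr}A)^{1/2}A^{1/2}W$. Then $\int|W'|^2d\mu=k$ and $|W'|^2\le(Lk)k$. Here we set $\ell=\ln(R/(k^3L^2))$, which is at least $\frac14\ln R$.

If $\ell\ge\ell_0$, apply (10) to $W'$ and transform the code back. We obtain a code of size at most $R$ for $W$, with

$$\Gamma\preceq C\left(I+\frac{\operatorname{tr}A}\ell A^{-1}\right).$$

Lemma 2(i) gives $V_R\le C(1+\operatorname{tr}A/\ell)S$, and we take the infimum over $A$. If $\ell<\ell_0$, then $R$, $k$ and $L$ are bounded by absolute constants, and the code of size $2k+1$ used above suffices.

*Theorem 3(b).* Let $V=\sup_gv(p,g)<\infty$, and take the code of lemma 2(ii). With $V'=V/(1-\kappa^2)$, we have $|a_g|^2\le a_g^T\Gamma a_g\le V'$ for all $g$. In particular $V'\ge S$.

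Let $\bar W_r=\mu_r^{-1}\int p_rW\,d\mu$. Jensen's inequality gives $\mu_re^{y\cdot\bar W_r}\le e^{\sigma^2|y|^2/2}$. Taking $y=\bar W_r/\sigma^2$, we obtain, as in [10],

$$\sum_r\mu_r|\bar W_r|^2\le2\sigma^2\sum_r\mu_r\ln(1/\mu_r)\le2\sigma^2\ln R.$$

Let $\Gamma^+$ be the pseudo-inverse of $\Gamma$. Since $\sum_r\mu_rc_r\bar W_r^T=P$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}\Gamma^+=\sum_r\mu_r(\Gamma^+c_r)\cdot\bar W_r\le(\operatorname{tr}\Gamma^+)^{1/2}(2\sigma^2\ln R)^{1/2}.$$

For every $\eta>0$, the matrix $(V'/S)\Gamma^++\eta(I-P)$ is admissible in the definition of $k_{\rm eff}$. Letting $\eta\to0$, we get $k_{\rm eff}\le2\sigma^2(V'/S)\ln R$. Taking the infimum over $p$ ends the proof. ■

### D. Proof of theorem 4 and proposition 1

*A necessary condition.* Let $\bar w_r$ be the mean of $w$ on $A_r$. Under sign noise, the Kullback–Leibler divergence between the two laws of one pair (cell, sign) is

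$$\sum_r\mu(A_r)\,\frac{\bar w_r}2\ln\frac{2+\bar w_r}{2-\bar w_r}\le\sum_r\mu(A_r)\bar w_r^2.$$

A successful test requires a total variation distance of at least $1/2$ between the laws of the $m$ pairs. By Pinsker's inequality,

$$m\sum_r\frac{\left(\int_{A_r}w\,d\mu\right)^2}{\mu(A_r)}\ge\frac12. \tag{14}$$

*Theorem 4(a).* The sum of the coordinates is uniform modulo 1, so $\|w\|^2=1/3$. Let $A$ be a box with sides $l_i$. For an integer $j\ge1$, the integral of $\cos(2\pi j\sum_ix_i)$ on $A$ has modulus at most

$$\prod_i\min(l_i,1/\pi)\le\left(\mu(A)\,\pi^{-d}\right)^{1/2}.$$

The triangle wave is a series of such cosines, with nonnegative coefficients of sum 1. Each term of the sum in (14) is therefore at most $\pi^{-d}$.

*Theorem 4(b).* Splitting at $\pm1$ and integrating by parts shows that the integral of $e^{it^2}$ on any interval has modulus at most 4. So the integral of $\cos(\lambda|x|^2)$ along any segment has modulus at most $4/\sqrt\lambda$. Applied with $2\lambda$, this gives $\|w\|^2\ge1/4$.

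Let $A$ be a convex cell of volume $v>0$, which we may take closed. Its diameter $\Delta$ is at least $v^{1/d}$. Let $\Pi$ be the $(d-1)$-volume of its projection along a diameter. The Steiner symmetral of $A$ in this direction contains a double cone of volume $\Delta\Pi/d$. Hence $\Pi\le d\,v^{1-1/d}$.

Integration along chords gives $|\int_Aw\,d\mu|\le4d\,v^{1-1/d}/\sqrt\lambda$. By concavity, the sum in (14) is at most

$$\frac{16d^2}\lambda\sum_r\mu(A_r)^{1-2/d}\le\frac{16d^2}\lambda R^{2/d},$$

which proves the claim.

*Proposition 1.* Cut the cube along $x_1$ into $n=\lceil2\Lambda/\eta\rceil$ equal blocks, and each block into $J$ equal slabs. Let $B_j$ be the union of the $j$-th slabs. As $s_jg$ is $2\Lambda$-Lipschitz in $x_1$,

$$\Big|J\int_{B_j}s_jg\,d\mu-\langle s_j,g\rangle\Big|\le\frac{2\Lambda}n\le\eta.$$

Divide $[-1,1]$ into $\lceil1/\eta\rceil$ equal intervals. Cut each slab of $B_j$ according to the interval that contains $s_j(x)$, and call $\tilde s_j(x)$ the midpoint of this interval. The resulting cells are convex, because $T$ is monotone.

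The estimate $\frac Jm\sum_l1_{B_j}(X_l)\tilde s_j(X_l)Z_l$ of $\langle s_j,g\rangle$ is a function of the cell counts and means. Its bias is at most $2\eta$ and its variance is at most $J/m$. The triangle inequality gives the result for linear combinations. ■
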